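\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\K}{\mathcal{K}^d_{kc}}
\newcommand{\Ball}{\mathbb{B}}
\DeclareMathOperator{\dist}{dist}

\title{Extended Set Difference: A Pointwise Proof of Existence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extended set difference of two compact convex sets $A,B\subset\Rd$ consists of the compact convex sets $X$ for which $B\oplus X$ is nearest to $A$ in the Hausdorff distance. Beresteanu and Moosavi Ramezanzadeh derived its existence from the Blaschke selection theorem. We give a two-paragraph proof that takes no limits of sets. It treats the points of $A$ one at a time and uses only the extreme value theorem in $\Rd$. The proof identifies the largest minimizer and leads to a formula for the minimal distance. When $A$ is a polytope, an exact minimizer is obtained from one convex program per vertex.
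\end{abstract}

\section{Introduction}

Given compact convex sets $A,B\subset\Rd$, the equation $A=B\oplus X$, where $\oplus$ is Minkowski summation, often has no solution. When there is one, it is the difference of \citet{hukuhara}. The generalized difference of \citet{stefanini} also accepts a solution of $B=A\oplus(-X)$. This covers all pairs of intervals, but two perpendicular segments in the plane already make both equations unsolvable. \citet{bm} therefore proposed to minimize the Hausdorff distance $d_H(A,B\oplus X)$, and called the collection of minimizers the extended set difference. Their main result, Theorem 1 of their paper, is that a minimizer always exists. They prove it by compactness in the space of convex sets, using the Blaschke selection theorem.

An older operation, due to \citet{hadwiger} and \citet{pontryagin}, erodes a set $C$ by $B$ to give the possibly empty set $\{x:B+x\subset C\}$. The work closest to ours is that of \citet[Algorithm 1 and Proposition 3]{berberich}. For a planar polygonal region $A$ and a disk $B$, they decide whether an error $\varepsilon$ is achievable by testing one largest candidate, the erosion by $B$ of the $\varepsilon$-neighborhood of $A$. They also note, after their Definition 10, that the test succeeds at the infimal $\varepsilon$. Largest solutions play a similar role for the Hausdorff middle of \citet{kreveld}, and in Chebyshev approximation for max-plus and fuzzy relational equations \citep{cg,baaj}.

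This paper gives a direct proof of the existence theorem for all compact convex $A,B$ in every dimension. Our candidate is the eroded neighborhood just described, and we claim no novelty for it. The contribution is the argument that it attains the infimum. For each $a\in A$ we choose the translate of $B$ that best combines coming close to $a$ with staying close to $A$. Every sum $B\oplus X$ is a union of translates of $B$, so its error is at least the error of this best translate. The best translates, taken together, therefore solve the problem.

\subsection{Notations}
Let $\K$ be the family of nonempty compact convex subsets of $\Rd$, let $\|\cdot\|$ be the Euclidean norm, and let $\Ball$ be the closed unit ball. We write $K\oplus L=\{k+l:k\in K,\ l\in L\}$ and $K+x=K\oplus\{x\}$. For $K,L\in\K$, the sum $K\oplus L$ is in $\K$, the function $\dist(x,K)=\min_{k\in K}\|x-k\|$ is $1$-Lipschitz in $x$, and
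\[
d_H(K,L)=\max\Bigl\{\max_{k\in K}\dist(k,L),\ \max_{l\in L}\dist(l,K)\Bigr\}.
\]
Equivalently, for $t\ge0$,
\begin{equation}\label{eq:hausdorff}
d_H(K,L)\le t\iff K\subset L\oplus t\Ball\ \text{ and }\ L\subset K\oplus t\Ball .
\end{equation}

\subsection{The structure of the paper}
Section \ref{sec:existence} contains the entire existence proof and compares it with the earlier one. The remaining sections draw consequences. Section \ref{sec:properties} treats the symmetry of the largest minimizer, Section \ref{sec:computation} treats computation, and Section \ref{sec:conclusions} concludes.

\section{Extended Set Difference}\label{sec:existence}
\subsection{Existence}

\begin{definition}[Extended Set Difference]
For $A,B\in\K$, let
\[
\delta=\inf_{X\in\K}d_H(A,B\oplus X).
\]
Following \citet{bm}, set
\[
A\ominus_e B=\{X\in\K:\ d_H(A,B\oplus X)=\delta\}.
\]
\end{definition}

\begin{theorem}[Existence]\label{thm:existence}
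For all $A,B\in\K$, the collection $A\ominus_e B$ is nonempty. Its largest member under inclusion is
\[
X^*=\{x\in\Rd:\ B+x\subset A\oplus\delta\Ball\}.
\]
\end{theorem}

\begin{proof}
The set $X^*$ is compact and convex, being the intersection of the sets $(A\oplus\delta\Ball)-b$ over $b\in B$. It is the largest set $X$ with $B\oplus X\subset A\oplus\delta\Ball$, so it contains every minimizer. By \eqref{eq:hausdorff}, it remains to show that $A\subset B\oplus X^*\oplus\delta\Ball$, which also forces $X^*\neq\emptyset$.

Fix $a\in A$. The function
\begin{equation}\label{eq:phi}
\varphi_a(x)=\max\Bigl\{\dist(a,B+x),\ \max_{b\in B}\dist(b+x,A)\Bigr\},\qquad x\in\Rd,
\end{equation}
is $1$-Lipschitz and tends to infinity with $\|x\|$, so it attains its minimum at some point $x_a$. Given any $X\in\K$, choose $x\in X$ such that $B+x$ contains a point of $B\oplus X$ nearest to $a$. For this $x$, the first term in \eqref{eq:phi} equals $\dist(a,B\oplus X)$, and the second is the distance from some point of $B\oplus X$ to $A$. Hence
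\[
\varphi_a(x_a)\le\varphi_a(x)\le d_H(A,B\oplus X).
\]
Since $x_a$ does not depend on $X$, we get $\varphi_a(x_a)\le\delta$. The second term in \eqref{eq:phi} now gives $x_a\in X^*$, and the first gives $a\in(B+x_a)\oplus\delta\Ball\subset B\oplus X^*\oplus\delta\Ball$.
\end{proof}

\subsection{Comparison with the Earlier Proof}
The proof of \citet{bm} has three ingredients: continuity of $X\mapsto d_H(A,B\oplus X)$ on $\K$, a reduction to sets $X$ inside a fixed ball, and the Blaschke selection theorem. The last says that every uniformly bounded sequence in $\K$ has a subsequence converging in $\K$ \citep[Theorem 1.8.7]{schneider}. It carries most of the work: its standard proof extracts a diagonal subsequence over finer and finer grids, constructs a limit set, and checks that the limit is convex. The proof above uses none of the three ingredients, and it needs no support functions or separation theorems.

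The minimization in $\Rd$ that remains is already present in the simplest case of the theorem. For $A=\{0\}$ we have $\varphi_0(x)=\max_{b\in B}\|b+x\|$, and the theorem asserts that $B$ has a smallest enclosing ball. The general case thus needs only the tool ordinarily used for that fact.

\begin{remark}
The argument also works where Blaschke selection fails, as it does for the singletons of an orthonormal sequence in Hilbert space. Replace $\K$ by the nonempty closed bounded convex subsets of a reflexive Banach space. These sets are weakly compact, so the family is closed under $\oplus$. In such a space, a continuous convex function that tends to infinity with $\|x\|$ attains its minimum on every nonempty closed convex set. This supplies both the nearest points and the points $x_a$, since $\varphi_a$ is convex. Theorem \ref{thm:existence} then holds with the same proof, reading ``weakly compact'' for ``compact'' and taking suprema in place of maxima over sets.
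\end{remark}

\section{Properties of Set Differences}\label{sec:properties}

The collection $A\ominus_e B$ can have many members, but it has only one largest member, which we now denote by $X^*(A,B)$. This gives a single-valued difference without the choice of a strictly convex penalty. It also respects rigid motions.

\begin{proposition}[Symmetry]\label{prop:symmetry}
For $A,B\in\K$, every orthogonal map $T$, and all $p,q\in\Rd$,
\[
X^*(TA+p,\ TB+q)=TX^*(A,B)+(p-q).
\]
In particular, if $A-c_A$ and $B-c_B$ are invariant under a group $G$ of orthogonal maps for some $c_A,c_B\in\Rd$, then so is $X^*(A,B)-(c_A-c_B)$.
\end{proposition}

\begin{proof}
The map $X\mapsto X'=TX+(p-q)$ is an inclusion-preserving bijection of $\K$, and
\[
d_H\bigl(TA+p,\ (TB+q)\oplus X'\bigr)=d_H(A,B\oplus X).
\]
It therefore sends the largest minimizer of one problem to that of the other. Taking $T=I$ gives $X^*(A,B)-(c_A-c_B)=X^*(A-c_A,B-c_B)$. Taking $T\in G$ and $p=q=0$ shows that this set is $G$-invariant.
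\end{proof}

\citet{bm} obtain a symmetric minimizer for finite $G$ by averaging over the group. Proposition \ref{prop:symmetry} requires no averaging and allows $G$ to be infinite.

\section{Computation of the Extended Set Difference}\label{sec:computation}

The description of $X^*$ involves $\delta$. The points $x_a$ can be found without knowing $\delta$, and they determine both $\delta$ and a minimizer.

\begin{proposition}[Minimal Distance]\label{prop:formula}
Let $A,B\in\K$, and let $V$ be any set whose convex hull is $A$. For each $a\in V$, let $x_a$ minimize $\varphi_a$. Then
\[
\delta=\sup_{a\in V}\ \min_{x\in\Rd}\varphi_a(x),
\]
and the closed convex hull $Y$ of $\{x_a:a\in V\}$ belongs to $A\ominus_e B$.
\end{proposition}

\begin{proof}
Call the supremum $\rho$. The proof of Theorem \ref{thm:existence} gives $\rho\le\delta$. The compact convex set $\{x:B+x\subset A\oplus\rho\Ball\}$ contains $x_a$ for each $a\in V$, and hence contains $Y$. The convex set $B\oplus Y\oplus\rho\Ball$ contains $V$, and hence contains $A$. Thus $Y\in\K$, and \eqref{eq:hausdorff} gives $\delta\le d_H(A,B\oplus Y)\le\rho$.
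\end{proof}

If $A$ is a polytope with $n$ vertices, take $V$ to be its vertex set. Then $A\ominus_e B$ contains a polytope with at most $n$ vertices, found by $n$ independent minimizations of convex functions on $\Rd$. The formula can also be evaluated by hand, as in the following case of a disk and a square, a pair that \citet{bm} treat numerically.

\begin{example}[A disk and a square]
In $\mathbb{R}^2$, let $A=\Ball$ and $B=[-s,s]^2$ with $0<s\le2\sqrt2-2$. Put $t=s^2/4$, so that $s\le1-t$ and $(1-t)^2+s^2=(1+t)^2$. We show that $\delta=t$. For $r\ge 0$, the inclusion $B+x\subset A\oplus r\Ball$ is equivalent to
\[
Q(x):=(|x_1|+s)^2+(|x_2|+s)^2\le(1+r)^2 .
\]

First take $a=(1,0)$. If $\dist(a,B+x)<t$, then $x_1+s>1-t$, so $Q(x)>(1+t)^2$. Hence $\varphi_a\ge t$ everywhere.

Now take any $a\in A$, assuming by symmetry that $a_1,a_2\ge0$. Let $p=(1-t)a$ and $x_i=\max\{p_i-s,0\}$. Then $p\in B+x$ and $\|a-p\|\le t$. Since $\|p\|$ and $s$ are both at most $1-t$,
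\[
Q(x)=\max\{p_1,s\}^2+\max\{p_2,s\}^2\le(1-t)^2+s^2=(1+t)^2 .
\]
Hence $\varphi_a(x)\le t$. Proposition \ref{prop:formula} with $V=A$ gives $\delta=s^2/4$, and the largest minimizer is $X^*=\{x:Q(x)\le(1+s^2/4)^2\}$.
\end{example}

\section{Conclusions and Limitations}\label{sec:conclusions}
The extended set difference is defined by an optimization over sets, but this optimization separates into one problem in $\Rd$ for each point of $A$. Existence, the largest minimizer and the formula for $\delta$ all follow from that separation. The method depends on the Hausdorff distance being a worst-case error, so it does not directly apply to integral distances between support functions. We make no claim that the largest minimizer depends continuously on $A$ and $B$, and we do not revisit the penalty method or the linear programming scheme of the original paper.

\end{document}
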